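\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ws}{\mathbf{w}^*}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\dist}[1]{\langle #1\rangle}
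\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}

\title{The Price of Confidence for Learning Margin Halfspaces\\ with Random Classification Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the sample complexity of efficiently learning $\gamma$-margin halfspaces with Random Classification Noise depends on the failure probability $\delta$. At a fixed noise rate $\eta$, empirical risk minimization pays an additive $O(\log(1/\delta)/\eps)$, whereas the known bounds for efficient learners pay $\log(1/\delta)/(\gamma^2\eps^2)$. We first give an efficient proper learner with sample complexity
\[
O\Big(\frac{1}{\gamma^2\eps^2}+\frac{\log(1/\delta)}{\gamma\eps^2}\Big).
\]
Our main results are conditional lower bounds showing that an efficient proper learner can improve neither exponent in the second term, whatever polynomial replaces the first. If Continuous LWE is exponentially hard, every efficient learner, proper or not, needs $\gamma^{-\Omega(1)}\log(1/\delta)/\eps^2$ samples. Under the Hypergraph Dense versus Random conjecture, every efficient proper learner needs $\gamma^{-1+o(1)}\log(1/\delta)/\eps$ samples, even when $\eta$ is polynomially small. For efficient learners that may decide when to stop sampling, we determine the optimal coefficient of $\ln(1/\delta)$ exactly: under the first assumption, it is the reciprocal of the Kullback--Leibler divergence between coins of bias $\eta$ and $\eta+\eps$.
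\end{abstract}

\section{Introduction}

This paper concerns the number of examples that a noise-tolerant learner needs in order to fail only rarely. We start with some background. A halfspace is a function $h_\w(\x)=\sign(\w\cdot\x)$ on $\R^d$, with the convention $\sign(0)=1$. A unit vector $\ws$ has margin $\gamma$ under a distribution on the unit ball if $|\ws\cdot\x|\ge\gamma$ almost surely. A PAC learner sees random examples labeled by $h_{\ws}$ and must return, with probability at least $1-\delta$, a hypothesis whose error is within $\eps$ of optimal.

When the labels are clean, the Perceptron algorithm together with the online-to-PAC conversion of Littlestone~\cite{Lit89} does this efficiently from $O((1/\gamma^2+\log(1/\delta))/\eps)$ examples. The two terms \emph{add}. Once the learner has paid for the complexity of the class, every further $O(1/\eps)$ examples halve its failure probability.

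\paragraph{Confidence under Random Classification Noise}
Under Random Classification Noise (RCN)~\cite{AL88}, each label is flipped independently with probability $\eta<1/2$. Treat $\eta$ as a constant for now. If computation is free, the bound is still additive: empirical risk minimization needs $O((d\log(1/\eps)+\log(1/\delta))/\eps)$ examples~\cite{MN06,GK06}.

Diakonikolas, Diakonikolas, Kane, Wang, and Zarifis~\cite{DDKWZ23} showed that efficient learners behave differently. They gave an efficient algorithm that uses $\widetilde O(1/(\gamma^2\eps^2))$ examples (see also~\cite{KIT23}), along with lower bounds of roughly $1/(\gamma^{1/2}\eps^2)$ for Statistical Query algorithms and low-degree tests. The upper bound was later extended to Massart noise~\cite{CKST24,DZ24}. In these guarantees the confidence parameter \emph{multiplies} the main term. The best bound that we know of is $O(\log(1/\delta)/(\gamma^2\eps^2))$, which is the cost of training $\log(1/\delta)$ hypotheses on separate samples and keeping the best.

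The lower bounds of~\cite{DDKWZ23} are for constant $\delta$, and they say nothing about samples much larger than $1/(\gamma^2\eps^2)$. In particular, they leave room for an efficient learner with sample complexity $\poly(1/\gamma,1/\eps)+O(\log(1/\delta)/\eps)$, for which efficiency would be a one-time cost. This suggests the following question, which does not seem to have been considered:
\begin{center}
{\em Once an efficient learner has enough examples to succeed at all, can it turn\\ further examples into confidence as cheaply as an unrestricted learner can?}
\end{center}
We show that confidence is cheaper than the known bounds suggest. We also show, under previously studied hardness assumptions, that the answer to the question is no: the coefficient of $\log(1/\delta)$ must be quadratic in $1/\eps$, and it must grow polynomially with $1/\gamma$.

\subsection{Our Results}

We work in the following setting.

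\begin{definition}[Instances and Learners]\label{def:setting}
A \emph{$(\gamma,\eta)$-instance} is a distribution $P$ on $\B_d\times\{\pm1\}$, where $\B_d$ is the unit ball, such that some unit vector $\ws$ has margin $\gamma$ and $y$ equals $h_{\ws}(\x)$ flipped independently with probability $\eta$. A \emph{learner} receives $d,\gamma,\eta,\eps,\delta$ and draws a number $N$ of examples that depends only on these parameters. On every $(\gamma,\eta)$-instance $P$, with probability at least $1-\delta$, it outputs $h$ with $\err_P(h):=\pr_P[h(\x)\ne y]\le\eta+\eps$. It is \emph{proper} if $h$ is a halfspace. It is \emph{efficient} if, on every input, its running time and the time to evaluate $h$ are polynomial in $N,d,1/\gamma,1/\eps,\log(1/\delta)$.
\end{definition}

Normalizing $\x$ preserves signs and cannot decrease the margin, so this is equivalent to the formulation on the sphere in~\cite{DDKWZ23}. The next definition isolates the quantity that we study.

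\begin{definition}[Price of Confidence]
A learner has \emph{price} $\Lambda=\Lambda(\gamma,\eta,\eps)$ if, for some fixed polynomial and all $\delta$, it satisfies $N\le\poly(d,1/\gamma,1/\eps)+\Lambda\ln(1/\delta)$.
\end{definition}

For constant $\eta$, empirical risk minimization has price $O(1/\eps)$, and the known efficient learners have price $O(1/(\gamma^2\eps^2))$. Our first result saves a factor of $1/\gamma$.

\begin{theorem}[Algorithmic Result]\label{thm:alg}
For $\delta\le1/2$, there is a proper learner that runs in time $O(dN\log(1/\delta))$ and draws
\[
N=O\Big(\frac{\eta+\eps}{\eps^2}\Big(\frac1{\gamma^2}+\frac{\log(1/\delta)}{\gamma}\Big)\Big)
\]
examples.
\end{theorem}

Thus failure probability $e^{-1/\gamma}$ costs only a constant factor more than failure probability $1/10$.

\paragraph{Hardness Assumptions}
Our lower bounds are reductions from two problems. We state both assumptions for nonuniform algorithms; the advice serves only to supply numerical parameters. As is customary, we suppress the discretization of real numbers.

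\begin{assumption}[Continuous LWE]\label{as:clwe}
Let $\s\in\R^m$ be uniform on the sphere of radius $\sqrt m$. A \emph{CLWE sample} with secret $\s$ is a pair $(\g,\ \s\cdot\g+e \bmod 1)$ with independent $\g\sim\mathcal N(0,I_m)$ and $e\sim\mathcal N(0,m^{-4})$. In a \emph{null sample}, the second entry is instead uniform and independent of $\g$. There is $c_0>0$ such that, for all large $m$, no algorithm running in time $e^{c_0m}$ distinguishes CLWE samples from null samples with advantage $1/m$.
\end{assumption}

Bruna, Regev, Song, and Tang~\cite{BRST21} introduced this problem. They gave a quantum reduction to it from approximating worst-case lattice problems in dimension $m$ within polynomial factors, a task for which only exponential-time algorithms are known (see also~\cite{GVV22}). Our bound in terms of $\eps$ needs only subexponential hardness; see the end of Section~\ref{sec:lb}.

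\begin{assumption}[Hypergraph Dense versus Random]\label{as:dvr}
For every sufficiently small constant $\alpha>0$, no polynomial-time algorithm distinguishes, with probability $1-o(1)$ for infinitely many $n$, between the following $8$-uniform hypergraphs on $n$ vertices. \emph{Random:} each edge is present independently with probability $n^{\alpha-7}$. \emph{Dense:} the hypergraph is arbitrary, subject to some $k=\lfloor n^\alpha\rfloor$ vertices inducing average degree at least $k^{\alpha/2}$.
\end{assumption}

This is the case $r=8$, $\beta=\alpha/2$ of Conjecture~1.5 of Chlamt\'a\v{c}, Dinitz, and Makarychev~\cite{CDM17}. We can now state our main result.

\begin{theorem}[Lower Bounds on the Price]\label{thm:price}
Fix an efficient learner with price $\Lambda$, and constants $C\ge1$ and $\nu>0$. The following hold for all sufficiently small $\gamma$ and all $\eta,\eps\ge\gamma^C$ with $\eps\le(1-2\eta)/10$.
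\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:clwe}, $\Lambda\ge\gamma^{-c}\,\eta/\eps^2$, where $c>0$ depends only on $c_0$, $C$, and the learner.
\item[(ii)] Under Assumption~\ref{as:dvr}, if the learner is proper, then $\Lambda\ge\gamma^{-1+\nu}/\eps$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:proper} give more detailed statements, which bound $N$ for each $\delta$ with $3\le\ln(1/\delta)\le\poly(1/\gamma)$. The hard instances have dimension $\lceil1/\gamma\rceil$.

Suppose that, for a fixed $\eta>0$, an efficient proper learner has price $O(\gamma^{-a}\eps^{-b})$. Part (ii) with constant $\eps$ gives $a\ge1$. Part (i) with $\eps=\gamma^C$ gives $a+Cb\ge2C$ for every $C$, so $b\ge2$. \emph{Both exponents in the price of Theorem~\ref{thm:alg} are therefore optimal.} The two exponents are witnessed by different instances, and we do not prove a lower bound of $1/(\gamma\eps^2)$ for each pair $(\gamma,\eps)$.

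In the low-noise regime $\gamma^C\le\eta\le\eps$, the bounds do match pointwise: the optimal price for efficient proper learners is $1/(\gamma\eps)$, up to a factor $\gamma^{-\nu}$. At constant $\delta$, this much noise is essentially harmless~\cite{DDKWZ23}. At high confidence, it costs a factor of nearly $1/\gamma$ relative to $\eta=0$.

\paragraph{Sequential Learners}
A \emph{sequential} learner draws examples one at a time and decides when to stop. It is efficient if the time bounds of Definition~\ref{def:setting} hold throughout its run, with $N$ the number of examples drawn so far. Its price is defined through the largest \emph{expected} number of examples that it draws on an instance. In this model we find the price exactly. Below, $\kl$ denotes the binary Kullback--Leibler divergence.

\begin{theorem}[Exact Sequential Price]\label{thm:seq}
Fix $\eta\in(0,1/2)$, $0<\eps\le(1-2\eta)/10$, and $\nu>0$. Some efficient proper sequential learner has price $(1+\nu)/\kl(\eta,\eta+\eps)$. Under Assumption~\ref{as:clwe}, every efficient sequential learner has price at least $(1-\nu)/\kl(\eta,\eta+\eps)$ for all sufficiently small $\gamma$. If it is told only that the noise rate lies in $[\eta,\eta+2\eps]$, then its price is at least $\gamma^{-\Omega(1)}$.
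\end{theorem}

The quantity $1/\kl(\eta,\eta+\eps)\approx2\eta(1-\eta)/\eps^2$ is the price of checking a single hypothesis on held-out data. So, to first order, an efficient learner can gain confidence no faster than by counting its mistakes. The last statement shows that the usual convention that $\eta$ is known is not free at high confidence.

Finally, we mention two related phenomena in other problems. Evidence of a computational barrier in a confidence term was given for heavy-tailed covariance estimation in~\cite{CHKRT20}. Georgiev and Hopkins~\cite{GH22} derived information-computation gaps from the fact that private algorithms with very small failure probability are robust. Our starting point is similar, with label noise in the role of privacy.

\subsection{Our Techniques}

\paragraph{Upper Bound}
We use the Perspectron update of~\cite{CKST24} (see also~\cite{DZ24}), a reweighting of the leaky ReLU subgradient analyzed in~\cite{DDKWZ23}. The only change is that we set the leakage to $\eta+\Theta(\eps)$ instead of $\eta$, a choice that appears for another purpose in~\cite{DGT19}. The noise enters the regret bound through a sum of $T$ terms of size up to $2/\gamma$, and Azuma's inequality would give failure probability $\exp(-\Omega(T\gamma^2\eps^2))$. The extra leakage gives each term a negative drift proportional to its own size. As a result, the whole sum is at most $O(\log(1/\delta)/(\gamma\eps))$, however large $T$ is.

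\paragraph{Lower Bounds}
A sample of size $N$ from an instance $P$ looks like a sample from another distribution $Q$ with probability about $\exp(-N\KL(Q\|P))$. A learner whose failure probability is much smaller must therefore also succeed on $Q$, which need not be an RCN instance. Our task is to find a $Q$ on which learning is intractable from any polynomial number of examples, but which is very close to an instance in divergence.

For general learners we start from the ``parallel pancakes'' of~\cite{DKS17}, as used in the reductions of~\cite{DKMR22,Tie23}. Positive examples, of total mass about $\eps$, lie on thin slabs orthogonal to a hidden direction, and negative examples lie between the slabs. A polynomial of moderate degree picks out the central slabs and misses a small fraction $\kappa$ of the positives. The missed points have the wrong label, which costs about $\kappa\eps$ in divergence. This is linear in $\eps$, so it cannot give our bound. The new step is to apply a small \emph{random dilation} to the negative examples. This keeps them off the central slabs but spreads them over all the outer ones. A missed positive example is then hidden among negative ones, and it shifts the conditional label probability by only about $\eps$. The cost drops to about $\kappa\eps^2$.

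For proper learners, the target is a sparse vector in the kernel of the incidence matrix of a hypergraph. Each example tests a few random coordinates, so the target is wrong on only a $\gamma^{1-\nu}$ fraction of the examples. Any accurate halfspace yields a kernel vector with few large coordinates. By an argument of~\cite{BGIKS08}, such a vector certifies that the hypergraph does not expand. Reductions from linear systems to proper halfspace learning go back to~\cite{ABSS97}, and the margin case with adversarial labels is studied in~\cite{DKM19}.

\subsection{Notation}
We write $\dist{u}$ for the distance from $u\in\R$ to the nearest integer, and $\e_i$ for the standard basis vectors. All divergences are in nats. For $a,b\in(0,1)$ we use the standard estimates
\begin{equation}\label{eq:kl}
\frac{(a-b)^2}{2\max(a,b)}\le\kl(a,b):=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}\le\frac{(a-b)^2}{b(1-b)} .
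\end{equation}
If $P$ is a $(\gamma,\eta)$-instance with target $f=h_{\ws}$, then every $h$ satisfies
\begin{equation}\label{eq:excess}
\err_P(h)=\eta+(1-2\eta)\pr_P[h(\x)\ne f(\x)] .
\end{equation}

\section{An Efficient Learner with High Confidence}\label{sec:alg}

In this section we prove Theorem~\ref{thm:alg} and the upper bound in Theorem~\ref{thm:seq}. Two routine proofs appear in Appendix~\ref{app:alg}. By~\eqref{eq:excess} we may assume $\eps<1-2\eta$, since otherwise every hypothesis is accurate enough.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Algorithm 1.} Input: $\gamma,\eta,\eps,\delta$, and examples from $P$.
\begin{enumerate}
\item Set $\Delta=\eps/32$, $\lambda=\eta+\Delta$, $\ell=\ln(4/\delta)$, $\mu=\Delta\gamma^2/\lambda$, $T=\lceil\lambda\Delta^{-2}(\gamma^{-2}+4\ell/\gamma)\rceil$, and $\w_1=\mathbf 0$.
\item For $t=1,\dots,T$, draw $(\x_t,y_t)$, let $\hat y_t=\sign(\w_t\cdot\x_t)$, and set
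\[
r_t=\one\{\hat y_t\ne y_t\}-\lambda,\qquad
\g_t=\frac{r_t\,\hat y_t\,\x_t}{|\w_t\cdot\x_t|+\gamma},\qquad
\w_{t+1}=\w_t-\mu\g_t .
\]
\item Pick $k=\lceil\log_2(4/\delta)\rceil$ of $\w_1,\dots,\w_T$ uniformly and independently. Return the one with least empirical error on $N'=\lceil32(\eta+\eps)\eps^{-2}\ln(4k/\delta)\rceil$ fresh examples.
\end{enumerate}}}
\end{center}

Note that $\Delta\le\lambda\le1/2$. Let $b_t$ indicate that the $t$-th label was flipped, and define
\[
s_t=\frac{\gamma+\hat y_t\,\ws\cdot\x_t}{|\w_t\cdot\x_t|+\gamma}.
\]

\begin{proposition}\label{prop:id}
For every $t$, we have $\g_t\cdot(\w_t-\ws)=r_t-r_ts_t$, $|s_t|\le2/\gamma$, and $r_ts_t\le|s_t|(b_t-\lambda)$.
\end{proposition}
\begin{proof}
The identity follows from $\hat y_t\,\w_t\cdot\x_t=|\w_t\cdot\x_t|$, and the bound on $|s_t|$ from $|\ws\cdot\x_t|\le1$. If $\hat y_t=h_{\ws}(\x_t)$, then $s_t>0$ and $r_t=b_t-\lambda$. Otherwise the margin gives $s_t\le0$, and $r_t=1-b_t-\lambda$. In that case $r_ts_t=|s_t|(b_t-1+\lambda)\le|s_t|(b_t-\lambda)$.
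\end{proof}

The next lemma is where the extra leakage $\Delta$ is used.

\begin{lemma}\label{lem:drift}
With probability at least $1-\delta/4$, we have $\sum_{t\le T}r_ts_t\le2\lambda\ell/(\gamma\Delta)$.
\end{lemma}
\begin{proof}
Let $\theta=\gamma\Delta/(2\lambda)$. Condition on the first $t-1$ examples and on $\x_t$. This fixes $a=\theta|s_t|\le\Delta/\lambda\le1$, while $b_t$ is still Bernoulli with mean $\eta$. By Proposition~\ref{prop:id} and $e^a-1\le a+a^2$,
\[
\E\big[e^{\theta r_ts_t}\big]\le\E\big[e^{a(b_t-\lambda)}\big]\le\exp\big(\eta(e^a-1)-\lambda a\big)\le\exp\big(a(\eta a-\Delta)\big)\le1 .
\]
Hence $\E[\exp(\theta\sum_tr_ts_t)]\le1$, and Markov's inequality gives $\pr[\sum_tr_ts_t>\ell/\theta]\le e^{-\ell}$.
\end{proof}

Combining this with the regret bound for gradient descent gives the following.

\begin{lemma}\label{lem:avg}
With probability at least $1-\delta/2$, we have $\frac1T\sum_{t\le T}\err_P(h_{\w_t})\le\eta+\eps/4$.
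\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Every hypothesis has error at least $\eta$. On the event of Lemma~\ref{lem:avg}, at least half of the iterates therefore have error at most $\eta+\eps/2$. Step~3 picks one of them except with probability $2^{-k}\le\delta/4$.

Consider a candidate whose error is at most $\eta+\eps/2$ or more than $\eta+\eps$. By the Chernoff bound and~\eqref{eq:kl}, its empirical error reaches or crosses $\eta+3\eps/4$ with probability at most $\exp(-N'\eps^2/(32(\eta+\eps)))\le\delta/(4k)$. A union bound shows that the output has error at most $\eta+\eps$ with probability at least $1-\delta$. The algorithm draws $T+N'$ examples and runs in time $O(dT+dkN')$, as required.
\end{proof}

\paragraph{Stopping Adaptively}
A sequential learner can run Algorithm~1 at constant confidence, compare the held-out error of the result with the known value $\eta$, and start again if it is too large.

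\begin{proposition}\label{prop:seq}
For every $\zeta\in(0,1/2)$, there is an efficient proper sequential learner whose expected number of examples is at most
\[
O_\zeta\Big(\frac1{\gamma^2\eps^2}\Big)+\frac{\ln(1/\delta)}{(1-\zeta)\kl(\eta+\zeta\eps,\eta+\eps)} .
\]
\end{proposition}

Taking $\zeta$ small gives the upper bound in Theorem~\ref{thm:seq}.

\section{Lower Bound for All Efficient Learners}\label{sec:lb}

In this section we prove Theorem~\ref{thm:price}(i) and the lower bounds in Theorem~\ref{thm:seq}. Call the parameters \emph{$C$-bounded} if
\[
d=\lceil1/\gamma\rceil,\qquad \eta\ge\gamma^C,\qquad \gamma^C\le\eps\le(1-2\eta)/10,\qquad 3\le\ln(1/\delta)\le\gamma^{-C}.
\]
A learner with a fixed sample size is a special case of a sequential learner, so one statement covers all three bounds.

\begin{theorem}[Main Lower Bound]\label{thm:main}
Suppose that Assumption~\ref{as:clwe} holds. Fix an efficient sequential learner, $C\ge1$, and $\zeta\in(0,1/4]$. There is $c\in(0,1)$ such that the following holds for all $C$-bounded parameters with $\gamma$ sufficiently small. Let $\eta_1=\eta+(1+\zeta)\eps$ and $q\in\{\eta,\eta_1\}$. There is a $(\gamma,q)$-instance $D_q$ such that the learner, run with parameters $(d,\gamma,\eta,\eps,\delta)$ on examples from $D_q$, draws a number $\tau$ of examples satisfying
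\[
\E[\tau]\ \ge\ \frac{(1-2\zeta)\ln(1/\delta)-\ln2}{\kl(q,\eta_1)+\gamma^c\eps^2/\eta}.
\]
In particular, taking $q=\eta_1$ and $\zeta=1/4$, a learner with a fixed sample size has
\[
N\ge\frac{\eta\ln(1/\delta)}{4\gamma^{c}\eps^2}.
\]
\end{theorem}

To pass from this to the price, note that the polynomial term in the learner's sample bound is at most $\gamma^{-C_1}$ for some constant $C_1$. Apply the theorem with $C_2=C_1+C+1$ in place of $C$ and with $\ln(1/\delta)=\gamma^{-C_2}$. After division by $\ln(1/\delta)$, the polynomial term is at most $\gamma^{C+1}=o(\eta/\eps^2)$. This gives Theorem~\ref{thm:price}(i), after decreasing $c$.

For sequential learners, the same choice of $\delta$ with $q=\eta$ gives $\Lambda\ge(1-2\zeta)/\kl(\eta,\eta_1)-o(1)$, and we take $\zeta$ small. Finally, a learner that is told only the interval $[\eta,\eta+2\eps]$ must be correct on $(\gamma,\eta)$-instances, and $D_{\eta_1}$ is a legal input for it. The case $q=\eta_1$ then gives $\Lambda\ge\gamma^{-\Omega(1)}$. This establishes Theorem~\ref{thm:seq}.

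\subsection{Proof of Theorem~\ref{thm:main}}

We use the classical change-of-measure inequality of sequential analysis (see, e.g., \cite[Lemma~1]{KCG16}).

\begin{fact}\label{fact:com}
Consider a randomized procedure that adaptively draws a bounded number $\tau$ of i.i.d.\ examples from $P$ or from $Q$. If an event $\mathcal E$ determined by its run has $\pr_P[\mathcal E]\le\delta$, then
\[
\E_Q[\tau]\cdot\KL(Q\|P)\ge\pr_Q[\mathcal E]\ln(1/\delta)-\ln2 .
\]
\end{fact}

Indeed, the left side is the divergence between the two laws of the run, by the chain rule. It is at least $\kl(\pr_Q[\mathcal E],\pr_P[\mathcal E])$ by data processing, and $\kl(a,b)\ge a\ln(1/b)-\ln2$.

A \emph{truncated} CLWE sample is one conditioned on $|e|\le1/(12m)$. It is within total variation distance $e^{-\Omega(m^2)}$ of a CLWE sample. Our key lemma, proved in Section~\ref{sec:construction}, turns such samples into the two classes of our hard distribution.

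\begin{lemma}[Hiding the Outer Slabs]\label{lem:construction}
Fix $\alpha\in(0,1/8)$, and let $b=5\alpha\ln(26/\alpha)$ and $\kappa=e^{-\alpha^2m/3}$. For all large $m$ there are a dimension $d_0\le e^{bm}$, a distribution $G$ on $\B_{d_0}$ whose last coordinate is a constant of size at least $e^{-bm}$, and two samplers with expected running time $e^{bm}\poly(m)$, with the following behavior. Given null samples, both produce $G$. Given truncated CLWE samples with any secret $\s$, they produce distributions $A$ and $B$, with densities $A(\x)$ and $B(\x)$ relative to $G$, for which some halfspace $f$ satisfies:
\begin{enumerate}
\item $f$ has margin $e^{-bm}$ under both $A$ and $B$;
\item $\pr_B[f=1]=0$ and $\pr_A[f=-1]\le\kappa$;
\item $\int_{\{f=-1\}}A(\x)^2/B(\x)\,dG(\x)\le\kappa$, where $0/0=0$.
\end{enumerate}
\end{lemma}

\paragraph{Parameters}
We choose the constant $\alpha$ below. Let $m=\lfloor\ln(1/\gamma)/b\rfloor$ and $c=\alpha^2/(4b)<1$. Then $e^{-bm}\ge\gamma$, $d_0\le d$, and $8\kappa\le\gamma^c$ for small $\gamma$. We pad all points with zeros to dimension $d$.

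Let $D_q$ draw $\x\sim G$ and, independently, set $y=1$ with probability $q$. One coordinate of $\x$ is constant, so $D_q$ is a $(\gamma,q)$-instance whose target equals $-1$ on the support of $G$.

\paragraph{The hard distribution and a nearby instance}
Fix $\s$, and let $p=(1+\zeta)\eps/(1-2\eta)\le1/8$. Define $Q$ as follows. With probability $p$, draw $\x\sim A$ with label $1$; otherwise draw $\x\sim B$ with label $-1$. Then flip the label with probability $\eta$. Let $P$ be the $(\gamma,\eta)$-instance with the same $\x$-marginal and with target $f$. We have $\pr_Q[y=1]=\eta_1<1/2$ and $\pr_P[y=1]\in[\eta,\eta_1]$.

Let $Q_q$ set $y=1$ with probability $q$ and then draw $\x$ from $Q(\cdot\mid y)$. Thus $Q_{\eta_1}=Q$. Each $Q(\cdot\mid y)$ is a mixture of $A$ and $B$ with known weights. Hence a single procedure produces $Q_q$ from truncated CLWE samples and $D_q$ from null samples.

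\begin{claim}\label{clm:kl}
For $q\in\{\eta,\eta_1\}$ and every $\s$, we have $\KL(Q_q\|P)\le K:=\kl(q,\eta_1)+\gamma^c\eps^2/\eta$.
\end{claim}
\begin{proof}
Let $\pi=pA/(pA+(1-p)B)$, so that $\pr_Q[y=1\mid\x]=\eta+(1-2\eta)\pi(\x)$. Where $f=1$ we have $\pi=1$, and the label distributions of $Q$ and $P$ agree. Where $f=-1$ we have $\pr_P[y=1\mid\x]=\eta$. By~\eqref{eq:kl} and item~3,
\[
\KL(Q\|P)\le\frac{(1-2\eta)^2}{\eta(1-\eta)}\int_{\{f=-1\}}\frac{p^2A^2}{pA+(1-p)B}\,dG
\le\frac{(1+\zeta)^2\eps^2\kappa}{\eta(1-\eta)(1-p)}\le\frac{4\kappa\eps^2}{\eta}.
\]
This settles $q=\eta_1$. For $q=\eta$, apply the chain rule with the label first. The label contributes $\kl(\eta,\pr_P[y=1])\le\kl(\eta,\eta_1)$. The conditional laws of $\x$ under $Q_\eta$ are those of $Q$, and each label is at most twice as likely under $Q_\eta$ as under $Q$. So the conditional laws contribute at most $2\KL(Q\|P)\le8\kappa\eps^2/\eta$.
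\end{proof}

\begin{claim}\label{clm:adv}
If $\err_P(h)\le\eta+\eps$, then $\adv(h):=\pr_A[h=1]-\pr_B[h=1]\ge3\zeta/4$.
\end{claim}
\begin{proof}
By~\eqref{eq:excess}, $p\,\pr_A[h\ne f]+(1-p)\pr_B[h\ne f]\le p/(1+\zeta)$. Since $p\le1-p$, the two probabilities sum to at most $1/(1+\zeta)$. Item~2 gives $\adv(f)\ge1-\kappa$. Hence $\adv(h)\ge\zeta/(1+\zeta)-\kappa\ge3\zeta/4$ for small $\gamma$.
\end{proof}

\paragraph{The reduction}
The claimed lower bound is less than $\gamma^{-3C-1}$. It therefore suffices to prove it for every positive number $\bar n$ with $\E_{D_q}[\tau]\le\bar n\le\gamma^{-3C-1}$. Put $n=\bar n/\zeta$. Given CLWE or null samples, we run the learner on examples produced by the procedure above, and we abort it if it asks for more than $n$. Let $\tau'\le n$ be the number of examples that it receives. Consider two tests.
\begin{itemize}
\item The first accepts if the learner outputs some $h$ and the empirical estimate of $\adv(h)$, from $m$ fresh outputs of each sampler, is less than $\zeta/2$.
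\item The second accepts with probability $\tau'/n$.
\end{itemize}
On null samples, the learner is aborted with probability at most $\zeta$ by Markov's inequality, and the two samplers have the same law. So the first test accepts with probability at least $1-\zeta-o(1)$, and the second with probability at most $\zeta$.

On null or truncated samples, the tests have expected running time at most $\gamma^{-C'}$ for small $\gamma$, where $C'$ depends only on $C$ and the learner. We cut them off at $m$ times this bound, which changes each acceptance probability by at most $1/m$. As $b\to0$ when $\alpha\to0$, we may fix $\alpha$ so that $C'b\le c_0/2$. The tests then run in time at most $e^{c_0m}$. Over this many samples, truncation changes probabilities by $o(1)$. By Assumption~\ref{as:clwe}, each test therefore has the same acceptance probability on truncated CLWE samples as on null samples, up to $o(1)$.

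Let $\mathcal E$ be the event that the learner is not aborted and outputs $h$ with $\adv(h)<3\zeta/4$. Outside $\mathcal E$, the first test accepts with probability $o(1)$. We conclude that
\[
\E_\s\,\pr_{Q_q}[\mathcal E]\ge1-\zeta-o(1)\qquad\text{and}\qquad\E_\s\,\E_{Q_q}[\tau']\le(\zeta+o(1))n=(1+o(1))\bar n .
\]
For every $\s$, the correctness of the learner on $P$ and Claim~\ref{clm:adv} give $\pr_P[\mathcal E]\le\delta$. Apply Fact~\ref{fact:com} and Claim~\ref{clm:kl} for each $\s$, and average:
\[
(1+o(1))\,\bar nK\ge(1-\zeta-o(1))\ln(1/\delta)-\ln2 .
\]
For small $\gamma$ this yields $\bar nK\ge(1-2\zeta)\ln(1/\delta)-\ln2$, which proves Theorem~\ref{thm:main}.\qed

\subsection{Proof of Lemma~\ref{lem:construction}}\label{sec:construction}

Set
\[
J=\lceil\alpha m\rceil,\qquad k=4J+2,\qquad a=1/k,\qquad\rho=a/12 .
\]
For large $m$ we have $k\le5\alpha m\le m$, so truncated samples satisfy $|e|\le\rho$. We first define $G$, $A$, and $B$ on $\R^m$, and then embed them in $\B_{d_0}$. Let $G$ be the law of $\g\sim\mathcal N(0,I_m)$ conditioned on $\|\g\|_2\le2\sqrt m$, an event of probability at least $1-e^{-m/2}$. Throughout, $u=\s\cdot\g$.

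\paragraph{Dilating a sample}
Fix $\xi\in[0,a]$. Draw a sample $(\g',z)$ and keep it with probability
\[
\exp\big(-\tfrac12\|\g'\|_2^2\,((1-\xi)^{-2}-1)\big).
\]
It is kept with probability $(1-\xi)^m\ge e^{-2am}\ge e^{-1/(2\alpha)}$, and in that case $\g=\g'/(1-\xi)$ is standard Gaussian. Repeat until a kept sample has $\|\g\|_2\le2\sqrt m$. The result is a pair $(\g,z)$ with $\g\sim G$. In the null case, $z$ is uniform and independent of $\g$. In the CLWE case, $z=(1-\xi)u+e\bmod1$ with $e$ independent of $\g$.

\paragraph{The samplers}
The first sampler uses $\xi=0$ and repeats until $\dist z\le\rho$. The second draws a fresh uniform $\xi\in[0,a]$ for each attempt and repeats until $\dist z\ge1/4$. Both output $\g$. In the null case both outputs have law $G$, and an attempt succeeds with probability $2\rho$ or $1/2$, respectively. In the CLWE case the densities relative to $G$ are
\[
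A(\g)=\frac{\pr_e[\dist{u+e}\le\rho]}{Z_A},\qquad
B(\g)=\frac{\pr_{\xi,e}[\dist{(1-\xi)u+e}\ge1/4]}{Z_B},
\]
where $Z_A,Z_B\le1$ are the success probabilities of an attempt. A Gaussian of variance at least $1$, reduced modulo $1$, has density at least $1/2$. Hence $Z_A\ge\rho-e^{-m/2}\ge\rho/2$ and $Z_B\ge1/4-e^{-m/2}$. In particular, both samplers take expected time $\poly(m)$, and $A(\g)\le2/\rho$.

\begin{claim}\label{clm:support}
Let $j$ be an integer.
\begin{enumerate}
\item[(a)] If $A(\g)>0$, then $\dist u\le2\rho$.
\item[(b)] If $|j|\le J$ and $|u-j|\le4\rho$, then $B(\g)=0$.
\item[(c)] If $|j|>J$ and $|u-j|\le2\rho$, then $B(\g)\ge a/4$.
\end{enumerate}
\end{claim}
\begin{proof}
Part (a) follows from $|e|\le\rho$. For the other parts, write
\[
(1-\xi)u+e=j-\xi j+(1-\xi)(u-j)+e ,
\]
and note that $aJ=1/4-a/2$. In (b), this number is within $aJ+5\rho<1/4$ of $j$.

In (c), its distance to the integers is at least $\dist{\xi j}-3\rho=\dist{\xi j}-a/4$. So it suffices to show that $\dist{\xi j}\ge1/4+a/4$ with probability at least $a/4$. The variable $\xi|j|$ is uniform on $[0,L]$, where $L=a|j|\ge1/4+a/2$. If $L\le1$, the interval $[1/4+a/4,\,1/4+a/2]$ already has probability at least $a/4$. If $L>1$, each of the $\lfloor L\rfloor\ge L/2$ full periods contributes length $(1-a)/2$, so the probability is at least $(1-a)/4\ge a/4$.
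\end{proof}

\paragraph{The halfspace}
Consider the degree-$k$ polynomial
\[
F(u)=-\prod_{j=-J}^{J}\big((u-j)^2-9\rho^2\big).
\]
By Claim~\ref{clm:support}(a,b), whenever $A(\g)+B(\g)>0$ and $|j|\le J$, either $|u-j|\le2\rho$ or $|u-j|\ge4\rho$. At such points $F(u)\ne0$, and $F(u)>0$ exactly when $|u-j|\le2\rho$ for some $|j|\le J$.

Let $\bar\g=(\g/\sqrt m,1)/\sqrt5\in\B_{m+1}$ and $\Phi(\g)=\bar\g^{\otimes k}$. We write $\Phi(\g)$ in the standard orthonormal basis of symmetric tensors, a space of dimension $d_0=\binom{m+k}{k}$. The following estimates are proved in Appendix~\ref{app:lb}.

\begin{claim}\label{clm:margin}
For large $m$, we have $d_0\le e^{bm}$ and $5^{-k/2}\ge e^{-bm}$. Moreover, $F(u)=\mathbf W\cdot\Phi(\g)$ for a vector $\mathbf W$ such that $|F(u)|\ge e^{-bm}\|\mathbf W\|_2$ whenever $A(\g)+B(\g)>0$.
\end{claim}

The final samplers output $\x=\Phi(\g)$, whose last coordinate is $5^{-k/2}$. The map $\Phi$ is injective, so the densities are unchanged. Take $f=h_{\mathbf W}$. Item~1 is Claim~\ref{clm:margin}, and $\pr_B[f=1]=0$ follows from Claim~\ref{clm:support}(b).

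If $f=-1$ and $A(\g)>0$, then $u$ is within $2\rho$ of an integer $j$ with $|j|>J$. Hence $|u|>J$, and $B(\g)\ge a/4$ by Claim~\ref{clm:support}(c). Since $\pr_G[|u|>J]\le4e^{-J^2/(2m)}\le4e^{-\alpha^2m/2}$, we obtain
\[
\pr_A[f=-1]\le\frac8\rho\,e^{-\alpha^2m/2},\qquad
\int_{\{f=-1\}}\frac{A^2}{B}\,dG\le\frac{64}{a\rho^2}\,e^{-\alpha^2m/2}.
\]
Both are at most $\kappa$ for large $m$. This proves the lemma.\qed

\paragraph{Subexponential Hardness}
Suppose that CLWE is hard only for time $\exp(m^{\beta})$, for every constant $\beta<1$. Run the same proof with $\alpha=m^{-\nu}$ for a constant $\nu\in(0,1/2)$, taking the largest $m$ with $e^{-bm}\ge\gamma$. Now $\ln(1/\gamma)=\Theta(m^{1-\nu}\log m)$, dilation costs $\exp(O(m^\nu))\le1/\gamma$ samples, and $\kappa=\exp(-m^{1-2\nu}/3)$. Theorem~\ref{thm:main} follows with $\gamma^c$ replaced by $\exp(-\ln^{1-2\nu}(1/\gamma))$. In particular, the quadratic dependence on $1/\eps$ and the exact sequential price are unaffected.

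\section{Optimal Dependence on the Margin for Proper Learners}\label{sec:proper}

The next theorem implies Theorem~\ref{thm:price}(ii), by the choice of $\delta$ described after Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:proper}
Suppose that Assumption~\ref{as:dvr} holds. Fix an efficient proper learner, $C\ge1$, and $\nu>0$. For all $C$-bounded parameters with $\gamma$ sufficiently small,
\[
N\ge\frac{\ln(1/\delta)}{\gamma^{1-\nu}\,\eps}.
\]
\end{theorem}

Fix a sufficiently small constant $\alpha\le\nu/10$, and let $n=\lfloor\gamma^{-1/(1+6\alpha)}\rfloor$ and $L=\lfloor n^{1-2\alpha}\rfloor$. Consider an $8$-uniform hypergraph with $n$ vertices, $m$ edges, and incidence matrix $\mathbf H\in\{0,1\}^{n\times m}$. Call it \emph{expanding} if $L\le m\le n^{1+\alpha}$ and every $j\le L$ edges cover at least $6j$ vertices. Call $\w\in\R^m$ \emph{spread} if at least $L$ of its coordinates have absolute value at least $\|\w\|_\infty/(2m)$. The next lemma collects standard facts, with part~2 following~\cite{BGIKS08}. Its proof is in Appendix~\ref{app:lb}.

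\begin{lemma}\label{lem:hyper}
The following hold as $n\to\infty$.
\begin{enumerate}
\item A random hypergraph as in Assumption~\ref{as:dvr} is expanding with probability $1-o(1)$.
\item If the hypergraph is expanding, every vector in $\ker\mathbf H$ is spread.
\item If the hypergraph is dense, $\ker\mathbf H$ contains a nonzero $\vv\in\{0,\pm1\}^m$ with at most $n^{2\alpha}$ nonzero entries.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
Suppose that the bound fails for arbitrarily small $\gamma$. We construct a distinguisher for the corresponding values of $n$. If $m\notin[L,n^{1+\alpha}]$, it answers ``dense.'' Otherwise, let $\Pi$ be the orthogonal projection onto $\ker\mathbf H$, and set
\[
t=\lceil m/L\rceil\le3n^{3\alpha},\qquad\theta=\frac1{4m},\qquad p=\frac{10\eps}{1-2\eta}\le1 .
\]
For $i\in\{1,\dots,m\}$, define a distribution $Q_i$ as follows. Draw independent uniform indices $i_1,\dots,i_t$ and independent uniform signs $\sigma_0,\dots,\sigma_t$, and let
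\[
\z=\theta\e_i+\sum_{l=1}^t\sigma_l\e_{i_l}\in\R^m .
\]
With probability $p$ (the \emph{main branch}), set $\x=\sigma_0(\Pi\z/(t+1),0)\in\B_{m+1}$. Otherwise set $\x=\sigma_0\e_{m+1}$. The label is $\sigma_0$, flipped with probability $\eta$. We pad $\x$ with zeros to dimension $d\ge m+1$.

The distinguisher runs the learner $n$ times on each $Q_i$. For each output $\w$ it computes $\w'=\Pi(w_1,\dots,w_m)$, and it answers ``dense'' if and only if some $\w'$ is not spread. This takes time $\poly(n)$. By Lemma~\ref{lem:hyper}(1,2), it is correct on random hypergraphs with probability $1-o(1)$.

Now let the hypergraph be dense, with $m$ in the above range. Take $\vv$ from Lemma~\ref{lem:hyper}(3). Negating it if necessary, choose $i$ with $v_i=1$, and write $Q=Q_i$. It suffices to show that one run on $Q$ gives a vector $\w'$ that is not spread with probability at least $1/2$.

\emph{A nearby instance.} Let $f$ be the halfspace with weight vector $(\vv,1)$. Since $\vv\cdot\Pi\z=\vv\cdot\z\in\theta+\mathbb Z$, the margin of $f$ is at least
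\[
\frac{\theta}{(t+1)\sqrt{n^{2\alpha}+1}}\ge\frac{n^{-1-5\alpha}}{32}\ge\gamma .
\]
Let $P$ be the $(\gamma,\eta)$-instance with target $f$ and the same $\x$-marginal as $Q$. We have $f(\x)=\sigma_0$ unless the main branch is taken and some $i_l$ lies in the support of $\vv$. Given the main branch, this has probability at most $\beta:=tn^{2\alpha}/m\le3n^{4\alpha-1}$. By convexity of the divergence,
\[
\KL(Q\|P)\le p\beta\kl(1-\eta,\eta)\le10\eps\beta\ln(1/\eta)\le\eps\gamma^{1-\nu}/4 .
\]
The last step holds for small $\gamma$ because $\ln(1/\eta)\le C\ln(1/\gamma)$ and $(1-4\alpha)/(1+6\alpha)>1-10\alpha\ge1-\nu$. Thus $N\KL(Q\|P)\le\ln(1/\delta)/4$. By Fact~\ref{fact:com}, when the learner is run on $Q$, the event $\err_P(h_\w)>\eta+\eps$ has probability at most $1/4+(\ln2)/3<1/2$.

\emph{An accurate halfspace is not spread.} Suppose $\err_P(h_\w)\le\eta+\eps$. By~\eqref{eq:excess}, $h_\w$ and $f$ disagree with probability at most $p/10$. Therefore
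\begin{equation}\label{eq:branch}
\pr[h_\w(\x)\ne\sigma_0\mid\text{main branch}]\le1/10+\beta<1/8 .
\end{equation}
On the main branch, $h_\w(\x)=\sign(\sigma_0\,\w'\cdot\z)$. If $\w'=\mathbf 0$, the probability in~\eqref{eq:branch} is $1/2$, so $\w'\ne\mathbf 0$.

Suppose that $\w'$ is spread. With probability at least $1-(1-L/m)^t\ge1/2$, some $l$ has $|w'_{i_l}|\ge2\theta\|\w'\|_\infty$. Condition on the indices and fix such an $l$. With probability at least $1/4$, the term $\sigma_lw'_{i_l}$ is negative and the other $t-1$ signed terms have nonpositive sum. In that case $\w'\cdot\z\le-\theta\|\w'\|_\infty<0$, so $h_\w(\x)\ne\sigma_0$. The total probability is at least $1/8$, contradicting~\eqref{eq:branch}.

The distinguisher is therefore correct on dense hypergraphs with probability at least $1-2^{-n}$, contrary to Assumption~\ref{as:dvr}.
\end{proof}

\section{Conclusions}

Under the stated assumptions, the information-computation gap for margin halfspaces with RCN persists at every polynomial sample size, as a gap in the failure probability. An efficient proper learner can pay $O(1/(\gamma\eps^2))$ examples per unit of $\ln(1/\delta)$, and neither exponent can be lowered, while an unrestricted learner pays $O(1/\eps)$.

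Two questions remain open. The first is whether a single family of instances forces the full product $1/(\gamma\eps^2)$ at constant $\eta$. The second is the correct power of $\gamma$ for improper learners with a fixed sample size. By Fact~\ref{fact:com}, price $\gamma^{-1+\nu}$ at constant $\eta$ and $\eps$ would give an efficient algorithm that tolerates an $\Omega(\gamma^{1-\nu})$ fraction of adversarial labels. We know of no such algorithm; see~\cite{BS12}.

\appendix

\section{Omitted Proofs from Section~\ref{sec:alg}}\label{app:alg}

\subsection{Proof of Lemma~\ref{lem:avg}}

Let $R=\sum_tr_t$. Expanding $\|\w_{t+1}-\ws\|_2^2$ and telescoping gives
\[
\sum_t\g_t\cdot(\w_t-\ws)\le\frac1{2\mu}+\frac\mu2\sum_t\|\g_t\|_2^2\le\frac{\lambda}{2\Delta\gamma^2}+\frac{\Delta}{2\lambda}\sum_tr_t^2 .
\]
Since $r_t\in\{-\lambda,1-\lambda\}$, we have $r_t^2=(1-2\lambda)r_t+\lambda(1-\lambda)$. If $R\ge0$, the last term in the display is therefore at most $R/2+\Delta T/2$. By Proposition~\ref{prop:id}, the left side equals $R-\sum_tr_ts_t$. On the event of Lemma~\ref{lem:drift}, it follows that
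\[
R\le\Delta T+\frac\lambda\Delta\Big(\frac1{\gamma^2}+\frac{4\ell}\gamma\Big)\le2\Delta T ,
\]
and this bound is trivial if $R<0$. Writing $M_t=\one\{\hat y_t\ne y_t\}$, we obtain $\sum_tM_t\le(\eta+3\Delta)T$.

Given the first $t-1$ examples, $M_t$ is Bernoulli with mean $p_t=\err_P(h_{\w_t})$. Let $a=\Delta/\lambda$. Since $1-e^{-a}\ge a/(1+a)$, the conditional expectation of $\exp(ap_t/(1+a)-aM_t)$ is at most $1$. By Markov's inequality, with probability at least $1-\delta/4$,
\[
\sum_tp_t\le(1+a)\Big(\sum_tM_t+\frac\ell a\Big).
\]
Now $\ell/a\le\Delta T$ and $\eta+4\Delta\le4\lambda$. On the intersection of the two events,
\[
\frac1T\sum_tp_t\le\Big(1+\frac\Delta\lambda\Big)(\eta+4\Delta)\le\eta+8\Delta=\eta+\frac\eps4,
\]
as claimed.\qed

\subsection{Proof of Proposition~\ref{prop:seq}}

Let $K=\kl(\eta+\zeta\eps,\eta+\eps)$, which is $\Omega(\eps^2)$ by~\eqref{eq:kl}. In round $i=1,2,\dots$, run Algorithm~1 with accuracy $\zeta\eps/2$ and failure probability $\zeta/2$. Evaluate its output on
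\[
n_i=\Big\lceil\frac{\ln(2^i/\delta)}{K}+\frac{2}{\zeta^3\eps^2}\Big\rceil
\]
fresh examples. If the empirical error is at most $\eta+\zeta\eps$, return this hypothesis and stop.

By the Chernoff bound, a hypothesis with error above $\eta+\eps$ is returned in round $i$ with probability at most $e^{-n_iK}\le2^{-i}\delta$. So the failure probability is at most $\delta$. By Chebyshev's inequality, a hypothesis with error at most $\eta+\zeta\eps/2$ is rejected with probability at most $1/(n_i\zeta^2\eps^2)\le\zeta/2$. Hence round $i$ is reached with probability at most $\zeta^{i-1}$. The expected number of examples is at most
\[
\sum_{i\ge1}\zeta^{i-1}\Big(\frac{\ln(1/\delta)}K+O_\zeta\Big(\frac{i}{\gamma^2\eps^2}\Big)\Big)=\frac{\ln(1/\delta)}{(1-\zeta)K}+O_\zeta\Big(\frac1{\gamma^2\eps^2}\Big),
\]
which is the stated bound.\qed

\section{Omitted Proofs from Sections~\ref{sec:lb} and~\ref{sec:proper}}\label{app:lb}

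\subsection{Proof of Claim~\ref{clm:margin}}

Recall that $e^{bm}=(26/\alpha)^{5\alpha m}$ and $4\alpha m\le k\le5\alpha m\le m$. Thus $d_0\le(2em/k)^k\le(2/\alpha)^k\le e^{bm}$, and likewise $5^{k/2}\le e^{bm}$.

Up to sign, $F(u)$ is a product of $k$ factors $u-r$ with $|r|\le J+1\le m$. Each factor is the inner product of $\bar\g$ with $\sqrt5\,(\sqrt m\,\s,-r)$, a vector of norm at most $\sqrt{10}\,m$. Let $-\mathbf W$ be the orthogonal projection of the tensor product of these vectors onto the symmetric tensors. Then $F(u)=\mathbf W\cdot\Phi(\g)$ and $\|\mathbf W\|_2\le(\sqrt{10}\,m)^{4J+2}$.

Suppose that $A(\g)+B(\g)>0$, and let $j_0\in\{-J,\dots,J\}$ be closest to $u$. Since $|u-j_0|\notin(2\rho,4\rho)$, we have $|(u-j_0)^2-9\rho^2|\ge5\rho^2$. Every other $j\in\{-J,\dots,J\}$ satisfies $|u-j|\ge|j-j_0|/2$, and so $(u-j)^2-9\rho^2\ge(j-j_0)^2/8$. Using $(J+j_0)!\,(J-j_0)!\ge(J!)^2$ and $J!\ge(J/e)^J$, we get
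\[
|F(u)|\ge5\rho^2\,8^{-2J}(J!)^4\ge5\rho^2(J/8)^{4J}.
\]
Since $8\sqrt{10}<26$ and $J\ge\alpha m$, for large $m$ we conclude that
\[
\frac{|F(u)|}{\|\mathbf W\|_2}\ge\frac{\rho^2}{2m^2}\Big(\frac\alpha{26}\Big)^{4J}\ge\Big(\frac\alpha{26}\Big)^{5\alpha m}=e^{-bm},
\]
which proves the claim.\qed

\subsection{Proof of Lemma~\ref{lem:hyper}}

\emph{Part 1.} The number of edges is binomial with mean $(1+o(1))n^{1+\alpha}/8!$, so it lies in $[L,n^{1+\alpha}]$ with probability $1-o(1)$. The probability that some $6j$ vertices contain $j$ edges, for some $1\le j\le L$, is at most
\[
\sum_{j=1}^L\Big(\frac{en}{6j}\Big)^{6j}\Big(\frac{e(6j)^8}{j}\Big)^jn^{(\alpha-7)j}
=\sum_{j=1}^L\big(36e^7j\,n^{\alpha-1}\big)^j\le\sum_{j\ge1}\big(36e^7n^{-\alpha}\big)^j=o(1).
\]

\emph{Part 2.} Let $\mathbf H\w=\mathbf 0$, and order the edges so that $|w_1|\ge|w_2|\ge\cdots$. Let $c_j$ be the number of vertices of edge $j$ that belong to an earlier edge. Expansion gives $c_1+\dots+c_j\le2j$ for all $j\le L$. Summation by parts then gives $\sum_{j\le L}c_j|w_j|\le2\sum_{j\le L}|w_j|$.

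Let $\w_{\le L}$ agree with $\w$ on the first $L$ coordinates and be zero elsewhere. At each vertex, apply the triangle inequality with the first edge through that vertex as the main term. This yields
\[
\|\mathbf H\w_{\le L}\|_1\ge\sum_{j\le L}(8-2c_j)|w_j|\ge4\sum_{j\le L}|w_j|\ge4\|\w\|_\infty .
\]
On the other hand, $\|\mathbf H\w_{\le L}\|_1=\|\mathbf H(\w-\w_{\le L})\|_1\le8m|w_L|$. Hence $|w_L|\ge\|\w\|_\infty/(2m)$.

\emph{Part 3.} Choose $E=\lceil k^{1+\alpha/2}/8\rceil\le n^{2\alpha}$ edges inside the $k$ dense vertices. These edges have $2^E$ subsets, and the subsets have at most $(E+1)^k$ distinct degree vectors. For large $n$ we have $2^E>(E+1)^k$, so two different subsets have the same degree vector. The difference of their indicator vectors is the required $\vv$.\qed

\end{document}
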